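# Delimiting Absorption in Flow Matching ODEs via Intermingled Basins

Claude

*Autonomous unpublished manuscript*

## Abstract

Wan, Wang, Mishne and Wang showed that flow matching (FM) trajectories are absorbed near the data when the support has positive reach and small balls carry polynomial mass. Almost sure convergence of trajectories has since been proved without these assumptions. We show that absorption can fail completely. There are bounded densities whose basins are *intermingled*: at every noise level, every open set sends a positive measure of trajectories into every other open set. The noise-to-data map is then discontinuous everywhere, and a topologically generic trajectory is dense in $\mathbb R^d$.

We locate this failure exactly on two scales, including the endpoints. For $d\ge2$, it is possible for a density $\rho$ in the Sobolev space $H^{s,q}$ if and only if $sq\le d-1$. It is possible with $\log\log(1/\rho)$ locally in $L^\theta$ if and only if $\theta\le(d-1)/2$. Above either threshold, almost every data point traps nearby trajectories. In particular, finite Fisher information guarantees trapping in the plane and in no higher dimension.

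## 1 Introduction

A flow matching model [Lipman et al., 2023] turns a Gaussian seed into a sample by solving
$$\frac{dx_t}{dt}=u_t(x_t),\qquad t\in[0,1).$$
Wan et al. [2024] describe the resulting trajectories through sets that attract and absorb them. Once the noise is small, a trajectory near the data can only move a short distance, so its destination is essentially decided. Their proof uses two hypotheses (their Assumption 5.2): the support has positive reach, and $p(B_r(y))\ge cr^k$ locally uniformly on the support.

Their almost sure convergence theorem is now known to need neither hypothesis [Liu and Zuazua, 2025; Chewi et al., 2026]. That result says nothing about neighboring trajectories. Does a typical seed still have a neighborhood that produces nearly the same sample? If not, how much regularity of the data restores this property? These questions matter for distillation [Song et al., 2023], which fits a continuous network to the noise-to-data map $\Psi_1$. For optimal transport the first answer is always yes, since the gradient of a convex function is continuous almost everywhere.

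**Our approach.** We follow a softened distance to the data, which decreases along every trajectory. A trajectory can travel far at low noise only through a long region of very small density, which we call a *needle*. We show that a tapered needle does carry trajectories along its length, however thin it is. The thresholds are then set by the cost of cutting a needle into a density.

**Contributions.** Section 3 defines *locking*, a local form of absorption, and its opposite, intermingled basins. Sections 4 and 5 prove the following for $d\ge2$.

| Hypothesis on the density $\rho$ | Locking is guaranteed | Basins can be intermingled |
|---|---|---|
| $\rho$ or $\sqrt\rho$ in $H^{s,q}_{\rm loc}$ | $sq>d-1$ (Theorem 4.2) | $sq\le d-1$ (Theorem 5.1) |
| $\log\log(1/\rho)$ in $L^\theta_{\rm loc}$ | $\theta>\frac{d-1}2$ (Theorem 4.3) | $\theta\le\frac{d-1}2$ (Theorem 5.1) |
| Finite Fisher information | $d=2$ | $d\ge3$ (Corollary 5.2) |

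Our counterexamples have support $\mathbb R^d$, so positive reach alone does not give absorption. Theorem 5.5 is an explicit example showing that the mass bound alone does not give it either. All proofs are in the appendix.

## 2 Background and Related Work

**Notations.** Throughout, $d\ge2$, and the data law $p$ has a finite second moment and support $\Omega$. We write $\gamma$ for the standard Gaussian law and its density, $d_S$ for the distance to a set $S$, and $|S|$ for Lebesgue measure.

For $s>0$ and $1<q<\infty$, the Bessel potential space is $H^{s,q}=\{J_s*g:g\in L^q(\mathbb R^d)\}$, where $J_s$ is the kernel of $(I-\Delta)^{-s/2}$. It equals $W^{s,q}$ for integer $s$ and $H^s$ for $q=2$.

We use two elementary functions:
$$\psi(\sigma)=\sigma\sqrt{\log(1/\sigma)}\quad(0<\sigma\le1/e),\qquad \mathcal L(t)=\log\bigl(1+\log^+(1/t)\bigr)\quad(t\ge0).$$
The first is increasing and satisfies $\int_0^\sigma\psi(t)\,dt/t\le2\psi(\sigma)$. The second is our precise version of $\log\log(1/t)$. It is nonincreasing, with $\mathcal L(0)=\infty$ and $\mathcal L(tt')\le\mathcal L(t)+\mathcal L(t')$.

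### 2.1 Background on Flow Matching

Let $X\sim p$ and $Z\sim\gamma$ be independent, and put $X_t=tX+(1-t)Z$. The FM field is
$$u_t(x)=\frac{\mathbb E[X\mid X_t=x]-x}{1-t}.$$
By Theorem 4.1 of Wan et al. [2024], the ODE has a unique solution on $[0,1)$ from every seed $z$. Its flow map $\Psi_t$ is continuous and sends $\gamma$ to the law of $X_t$.

**Noise-to-signal ratio.** Put $\sigma=(1-t)/t$ and $T_\sigma=\Psi_t/t$. The *trajectory* $x_\sigma=T_\sigma(z)$ solves
$$\sigma\frac{dx_\sigma}{d\sigma}=x_\sigma-m_\sigma(x_\sigma),\qquad m_\sigma(x)=\mathbb E[X\mid X+\sigma Z=x].\tag{1}$$
Sampling runs from $\sigma=\infty$ to $\sigma=0$, and other schedules lead to the same equation. The denoiser $m_\sigma$ satisfies the standard identity
$$\nabla m_\sigma(x)=\sigma^{-2}\operatorname{Cov}[X\mid X+\sigma Z=x];\tag{2}$$
see Propositions 2.2 and C.2 of Wan et al. [2024]. For $f:\mathbb R^d\to[0,1]$ with $\int f\,d\gamma>0$, let $p_f$ be the law proportional to $f\gamma$.

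**Proposition 2.1.**

1. $T_\sigma$ is a homeomorphism of $\mathbb R^d$, and $|T_\sigma z-T_\sigma z'|\ge\sigma|z-z'|$.
2. $\Psi_1=\lim_{\sigma\to0}T_\sigma$ exists a.e., sends $\gamma$ to $p$, and satisfies $\int|\Psi_1-T_\sigma|\,d\gamma\le\sigma\sqrt d$.
3. If $f_n\to f$ in $L^1(\gamma)$, then the maps $T_\sigma^{-1}$ for $p_{f_n}$ converge locally uniformly to the map for $p_f$. The maps $\Psi_1$ converge in probability.

Item 2 is known. We recall the mean-length argument of Liu and Zuazua [2025] for it.

### 2.2 Related Work

Wan et al. [2024] call a set *absorbing* in $(0,\sigma_1]$ if trajectories that lie in it at level $\sigma_1$ never leave it. They establish absorption for separated clusters, for shrunk Voronoi cells, and near supports satisfying their Assumption 5.2. Cai et al. [2026] extend the cluster analysis to nonconvex separated clusters and to guidance. For finitely many atoms, Pierret et al. [2026] study the shapes of the basins, and Biccari et al. [2026] study the late-time paths.

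For general compactly supported data, Liu and Zuazua [2025] obtain a Borel measurable terminal map. Chewi et al. [2026] state an existence result under a second moment. Lipschitz bounds for this map go back to Kim and Milman [2012] and Mikulincer and Shenfeld [2022]. They are now known for log-Hölder perturbations of strongly log-concave laws [Stéphanovitch, 2026]. We know of no earlier example in which $\Psi_1$ fails to be continuous almost everywhere.

Several ingredients come from other work. Liu and Zuazua [2026] relate the low-noise dynamics to the squared distance function and prove a finite-action bound under a small-ball condition. Lemma 3.3(4) is an estimate of that type. The limiting motion in a needle is the distance flow of Lieutier [2004], up to a time change. Intermingled basins were introduced for dynamical systems by Alexander et al. [1992]; see also Kan [1994]. The condition $sq\le d-1$ is the classical condition for a segment to have zero capacity [Adams and Hedberg, 1996]. Our use of good spheres recalls Manfredi [1994], and the dyadic counting in Theorem 4.3 recalls Domar [1957].

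## 3 Locking, Intermingling and the Denoiser

### 3.1 Two Opposite Behaviors

The *basin* of a set $V$ is $\Psi_1^{-1}(V)$.

**Definition 3.1.** A point $y$ is **locking** if for every $r>0$ there are $r',\sigma_0>0$ with the following property: every trajectory with $x_{\sigma_1}\in B_{r'}(y)$ for some $\sigma_1\le\sigma_0$ stays in $B_r(y)$ for all $\sigma\le\sigma_1$.

The law $p$ has **intermingled basins** if
$$\gamma\bigl(U\cap\Psi_1^{-1}(V)\bigr)>0\quad\text{for all nonempty open }U,V\subset\mathbb R^d.$$

Under Assumption 5.2 of Wan et al. [2024], the displacement bound in the proof of their Theorem C.11 makes every point of $\Omega$ locking.

**Proposition 3.2.**

1. If $p$-almost every point is locking, then $\Psi_1$ is continuous, relative to its domain, at almost every seed. The basin of each open set is open up to a null set.
2. Suppose $p$ has intermingled basins. Then no point is locking, and every absorbing set with nonempty interior is dense. Every map equal to $\Psi_1$ a.e. is discontinuous everywhere. For a dense $G_\delta$ set of seeds, the trajectory accumulates at every point of $\mathbb R^d$ as $\sigma\to0$.

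### 3.2 The Soft Distance

Define
$$W_\sigma(x)=\int e^{-|x-y|^2/2\sigma^2}p(dy),\qquad G_\sigma=-\sigma^2\log W_\sigma,\qquad D_\sigma=\sqrt{2G_\sigma}.$$
The function $D_\sigma$ measures the distance to the part of the data that is heavy enough to be seen at noise level $\sigma$.

**Lemma 3.3.** For all $x,y\in\mathbb R^d$ and $\sigma,r>0$:

1. $\max\{d_\Omega(x),|m_\sigma(x)-x|\}\le D_\sigma(x)$.
2. $D_\sigma(x)\le|x-y|+r+\sigma\sqrt{2\log(1/p(B_r(y)))}$.
3. $\nabla G_\sigma(x)=x-m_\sigma(x)$ and $\nabla^2G_\sigma\preceq I$.
4. Along every trajectory, $\sigma\frac d{d\sigma}G_\sigma(x_\sigma)\ge|\nabla G_\sigma(x_\sigma)|^2$.

Thus $|dx_\sigma/d\sigma|\le D_\sigma(x_\sigma)/\sigma$, and $D_\sigma(x_\sigma)$ is nondecreasing in $\sigma$. For $a\le1$ and $\sigma\le1/e$, item 2 with $r=\sigma$ gives
$$p(B_\sigma(y))\ge c\,a\,\sigma^k\quad\Longrightarrow\quad D_\sigma(x)\le|x-y|+\sigma\sqrt{2\log(1/a)}+A\psi(\sigma),\tag{3}$$
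where $A$ depends only on $c$ and $k$.

## 4 Locking Above the Thresholds

### 4.1 Sobolev Densities

A mass bound is not needed on a whole neighborhood of a point. It suffices to have one on enough spheres around it.

**Lemma 4.1 (Spherical barriers).** Suppose that for arbitrarily small $R>0$ there are a set $K\subset(R,2R)$ of positive measure and constants $c,k,r_0>0$ such that
$$p(B_r(x))\ge cr^k\qquad\text{whenever }|x-y|\in K\text{ and }r<r_0.$$
Then $y$ is locking.

**Theorem 4.2.** Suppose $p$ has a density $\rho$ with $\rho^\beta\in H^{s,q}_{\rm loc}$ for some $0<\beta\le1$. If $sq>d-1$, then $p$-almost every point is locking.

Sobolev embedding gives continuity of $\rho$ only when $sq>d$. Theorem 4.2 also covers $d-1<sq\le d$, where $\rho$ may vanish on a dense open set.

### 4.2 Densities That Are Rarely Small

The second criterion uses no smoothness.

**Theorem 4.3.** Suppose $p$ has a density $\rho$ with $\mathcal L(\rho)\in L^\theta_{\rm loc}$. If $\theta>(d-1)/2$, then every point of $\mathbb R^d$ is locking.

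## 5 Intermingled Basins

### 5.1 Sharpness of Both Thresholds

Consider the complete metric space
$$\mathcal H=\{h\in H^{s,q}:0\le h\le1\}.$$
For $h\in\mathcal H$, let $p^h$ be the law with density $\rho_h\propto(1-h)^2\gamma$. This density is bounded by a multiple of $\gamma$. Both $\sqrt{\rho_h}$ and $\rho_h$ lie in $H^{s,q}$, because $H^{s,q}\cap L^\infty$ is an algebra [Kato and Ponce, 1988].

Our main result shows that Theorems 4.2 and 4.3 fail at their endpoints, even if both hypotheses are imposed together.

**Theorem 5.1.** Let $sq\le d-1$.

1. The functions $h$ for which $p^h$ has intermingled basins form a dense $G_\delta$ subset of $\mathcal H$.
2. Those that also satisfy $\mathcal L(\rho_h)\in L^{(d-1)/2}_{\rm loc}$ are still dense in $\mathcal H$.

For instance, in dimension $d=3072$, a density with $1535$ square-integrable derivatives can have a nowhere continuous FM map.

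**Corollary 5.2.**

1. In the plane, if $p$ has finite Fisher information, then $p$-almost every point is locking.
2. For $d\ge3$, there are laws with intermingled basins whose relative Fisher information $\int|\nabla\log(\rho/\gamma)|^2dp$ is arbitrarily small.
3. For $d\ge2$, laws with intermingled basins are dense in total variation among absolutely continuous laws.

### 5.2 Steering Trajectories Through Needles

Fix $y\ne v$, and let $L=|v-y|$ and $e=(v-y)/L$. Write $x-y=\xi e+x^\perp$ with $x^\perp\perp e$. For $0<\varepsilon\le\min\{1,L\}$, let $\vartheta=\arcsin(\varepsilon/2L)$ and define
$$\operatorname{dep}(x)=\bigl(\varepsilon-|\xi|\sin\vartheta-|x^\perp|\cos\vartheta\bigr)_+,\qquad H_\varepsilon=\{\operatorname{dep}>0\}.$$
The set $H_\varepsilon$ is a convex double cone centered at $y$, with half-length $2L$ and half-width $\varepsilon/\cos\vartheta\le2\varepsilon$. It increases with $\varepsilon$. The depth $\operatorname{dep}$ is the distance to its complement, and
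$$\operatorname{dep}(v)=\frac\varepsilon2,\qquad \varepsilon-\operatorname{dep}(x)\ge\frac{\varepsilon}{2L}|x-y|\quad\text{for }x\in H_\varepsilon.\tag{4}$$
Put
$$a_\varepsilon=\exp\bigl(-\exp(2000L^2/\varepsilon^2)\bigr).$$

**Definition 5.3.** A function $\tilde f:\mathbb R^d\to[0,1]$ has a *$(\kappa,\varepsilon)$-needle from $y$ to $v$* if
$$\tilde f\le a_\varepsilon\ \text{ on }H_\varepsilon,\qquad \tilde f\ge\kappa\max\bigl\{a_\varepsilon,\ \min(1,d_{H_\varepsilon})^{4d+2}\bigr\}\ \text{ on }\mathbb R^d.$$

**Proposition 5.4 (Steering).** Let $0<b\le f\le1$. Let $U$ be an open set containing a seed whose $p_f$-trajectory converges to $y$. For every $v\ne y$ and $\kappa>0$ there is $\varepsilon_0>0$ such that the following holds.

If $\tilde f$ has a $(\kappa,\varepsilon)$-needle from $y$ to $v$, with $\varepsilon<\varepsilon_0$ and $\|\tilde f-f\|_{L^1(\gamma)}<\varepsilon_0$, then the $p_{\tilde f}$-basin of $B_{\varepsilon/8}(v)$ is contained in $U$.

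Intuitively, the denoiser at a point of the axis averages the walls and lands slightly nearer the narrow end. The trajectory therefore drifts toward the tip. This motion is unstable during sampling, so the proof follows it in the direction of increasing noise.

The proposition explains both thresholds. A cutoff adapted to the needle has $H^{s,q}$ norm $O(\varepsilon^{(d-1)/q-s})$. Also, $\mathcal L(a_\varepsilon)$ has order $\varepsilon^{-2}$, and the needle has volume of order $\varepsilon^{d-1}$. At the endpoints these costs are only bounded. We make them small by averaging cutoffs of different widths and by chaining many short needles.

### 5.3 The Role of Positive Reach

Fix $k>1$. Let $\Theta$ follow a self-similar Cantor measure of dimension $\min\{k-1,1/2\}$, placed on an arc of a great circle of the unit sphere. Let $R$ be uniform on $[0,1]$ and independent of $\Theta$.

**Theorem 5.5 (Cantor fan).** The law $p$ of $R\Theta$ satisfies $p(B_r(y))\ge cr^k$ for all $y\in\Omega$ and $r\le1$, and every trajectory converges. Nevertheless, the basin of $B_\eta(0)$ is open and dense for every $\eta\in(0,1)$, although its probability is only $\eta$.

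Consequently, no point other than $0$ is locking, and every map equal to $\Psi_1$ a.e. is discontinuous almost everywhere.

## 6 Discussion

Convergence and absorption appear together in the theory of Wan et al. [2024], but they have different ranges of validity. Almost sure convergence needs only a second moment. Absorption needs a condition that rules out long, thin regions of very small density, and Theorems 4.2, 4.3 and 5.1 give two such conditions with optimal exponents.

The examples concern the exact ODE run to zero noise. The seeds that travel far at low noise have positive but small probability, as Proposition 2.1(2) requires. Intermingling therefore rules out uniform approximation of $\Psi_1$ by continuous maps on any ball, while leaving approximation in mean possible. The densities in Theorem 5.1 come from a category argument, and it would be interesting to find a natural closed-form example.

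# Appendix

## A Proofs in Section 2

**Proof of Proposition 2.1.**

*Item 1.* By (2), $m_\sigma$ is a monotone map. For two trajectories, (1) therefore shows that $|x_\sigma-x'_\sigma|/\sigma$ is nonincreasing in $\sigma$. Its limit as $\sigma\to\infty$ is $|z-z'|$, since $x_\sigma/\sigma=\Psi_t(z)/(1-t)$. This proves the inequality. So $T_\sigma$ is continuous, injective and proper. Its image is closed, and it is open by invariance of domain. Hence $T_\sigma$ is a homeomorphism onto $\mathbb R^d$.

*Item 2.* For a Gaussian seed, $x_\sigma$ has the law of $X+\sigma Z$. Thus
$$\mathbb E|dx_\sigma/d\sigma|=\mathbb E\bigl|\mathbb E[Z\mid X+\sigma Z]\bigr|\le\sqrt d.$$
The expected length of the trajectory on $(0,\sigma]$ is at most $\sigma\sqrt d$. This gives the limit and the bound. The limit has law $p$ because $X+\sigma Z\to X$.

*Item 3.* The conditional mean in $u_t$ is the ratio of the integrals of $y\,e^{-|x-ty|^2/2(1-t)^2}$ and $e^{-|x-ty|^2/2(1-t)^2}$ against $f(y)\gamma(dy)$. Since $|f_n-f|\le1$, we have $\int(1+|y|)|f_n-f|\,d\gamma\to0$. The fields therefore converge locally uniformly on $[0,1)\times\mathbb R^d$, and the limit field is locally Lipschitz. Continuous dependence for ODEs gives $T^n_\sigma\to T_\sigma$ locally uniformly.

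With $z=T_\sigma^{-1}x$, item 1 gives
$$|(T^n_\sigma)^{-1}x-z|\le\sigma^{-1}|T_\sigma z-T_\sigma^nz|,$$
so the inverses converge locally uniformly. By item 2,
$$\limsup_n\gamma(|\Psi_1^n-\Psi_1|>3\eta)\le2\sigma\sqrt d/\eta$$
for all $\eta,\sigma>0$. Now let $\sigma\to0$. ∎

## B Proofs in Section 3

**Proof of Proposition 3.2.**

*Item 1.* For almost every $z$, the point $y=\Psi_1(z)$ is locking. Given $r$, take $r',\sigma_0$ from Definition 3.1 and choose $\sigma_1\le\sigma_0$ with $T_{\sigma_1}z\in B_{r'}(y)$. The same inclusion holds for all $z'$ near $z$. Hence $|\Psi_1(z')-y|\le r$ whenever $\Psi_1(z')$ exists.

For open $V$, take the union of all open sets on which $\Psi_1$, where defined, has values in $V$. This union agrees with the basin of $V$ up to a null set.

*Item 2.* Let $O$ be nonempty and open, and apply the definition to $U=T_{\sigma_1}^{-1}(O)$. The limits of the trajectories that lie in $O$ at level $\sigma_1$ are dense in $\mathbb R^d$. This remains true after discarding a null set of seeds. The claims about locking, absorption and continuity follow.

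Finally, each set $\bigcup_{\sigma<1/n}T_\sigma^{-1}(V)$ is open and dense. Intersect these sets over all $n$ and all $V$ in a countable base. ∎

**Proof of Lemma 3.3.** Write $\mathbb E_x$ for expectation given $X+\sigma Z=x$. Then $\mathbb E_xe^{|X-x|^2/2\sigma^2}=1/W_\sigma(x)$, so Jensen's inequality gives
$$\mathbb E_x|X-x|^2\le2G_\sigma(x).\tag{5}$$
This implies item 1. Item 2 follows from $W_\sigma(x)\ge p(B_r(y))e^{-(|x-y|+r)^2/2\sigma^2}$. Item 3 follows by differentiation and (2).

For item 4, differentiation and (5) give
$$\sigma\partial_\sigma G_\sigma(x)=2G_\sigma(x)-\mathbb E_x|X-x|^2\ge0.$$
Since $\sigma\,dx_\sigma/d\sigma=\nabla G_\sigma(x_\sigma)$, the chain rule finishes the proof. ∎

## C Proofs in Section 4

**Proof of Lemma 4.1.** Let $\varrho(\sigma)=|x_\sigma-y|$ and $\sigma_0<\min\{r_0,1/e\}$. If $\sigma\le\sigma_0$ and $\varrho(\sigma)\in K$, then (3), with the ball centered at $x_\sigma$, gives $|\varrho'(\sigma)|\le A\psi(\sigma)/\sigma$.

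Suppose a trajectory passes from $B_R(y)$ to the complement of $B_{2R}(y)$ at levels below $\sigma_0$. Then $\varrho$ takes every value in $K$, and the area formula gives
$$|K|\le\int_0^{\sigma_0}1_K(\varrho)\,|\varrho'|\,d\sigma\le2A\psi(\sigma_0).$$
This is impossible once $\sigma_0$ is small. ∎

### C.1 Proof of Theorem 4.2

After decreasing $s$, we may assume that $s<d$ and $\alpha:=s-(d-1)/q>0$. On a fixed ball, write $u:=\rho^\beta=J_s*g$ with $g\in L^q$. The kernel $J_s$ is continuous away from $0$, decays exponentially, and satisfies $0<J_s(x)\le C|x|^{s-d}$ [Adams and Hedberg, 1996, Chapter 1].

For $p$-almost every $y$ in this ball, $y$ is a Lebesgue point of both $u$ and $|g|^q$, and $u(y)>0$. Fix such a point. For a small $R_0$, put
$$g_1=g1_{B_{R_0}(y)},\qquad u_1=J_s*g_1,\qquad u_2=J_s*(g-g_1).$$
Since $d\ge2$, taking $R_0$ small ensures
$$\int_{B_t(y)}|g_1|^q\le\frac t{80}\qquad\text{for all }t>0.\tag{6}$$
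Let $E$ be the set of $x$ such that $\int_{B_t(x)}|g_1|^q>t$ for some $t>0$. Then $y\notin E$.

**Step 1: a mass bound off $E$.** Let $x\in B_{R_0}(y)\setminus E$. Hölder's inequality on dyadic annuli gives
$$\int|x-w|^{s-d}|g_1(w)|\,dw\le C\sum_{t=2^{1-j}R_0,\ j\ge0}t^{s-d}\,t^{d(1-1/q)}\,t^{1/q}\le CR_0^\alpha.$$
The average of $|\cdot-w|^{s-d}$ over any ball $B_r(x)$ is at most $C|x-w|^{s-d}$. To see this, treat $|x-w|\ge2r$ and $|x-w|<2r$ separately. So the average of $|u_1|$ over every ball centered at $x$ is at most $CR_0^\alpha$. Fix $R_0$ so that this is at most $u(y)/4$.

The function $u_2$ is continuous near $y$. Shrinking balls around $y$ shows that $u_2(y)\ge3u(y)/4$. Hence $u_2\ge u(y)/2$ on some $B_{2r_0}(y)$ inside the fixed ball, with $2r_0<R_0$. For $x\in B_{r_0}(y)\setminus E$ and $r<r_0$, the average of $u$ over $B_r(x)$ is then at least $u(y)/4$. By Jensen's inequality,
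$$p(B_r(x))\ge(u(y)/4)^{1/\beta}\,|B_r(x)|.\tag{7}$$

**Step 2: many spheres avoid $E$.** Let $2R<r_0$ and $x\in E\cap B_{2R}(y)$. A radius $t$ witnessing $x\in E$ must be less than $2R$. Otherwise $B_t(x)\subset B_{2t}(y)$, contradicting (6).

The $5r$-covering lemma gives disjoint witnessing balls $B_{t_i}(x_i)\subset B_{4R}(y)$ whose fivefold enlargements cover $E\cap B_{2R}(y)$. By (6), the total diameter of the enlargements is
$$10\sum_it_i\le10\int_{B_{4R}(y)}|g_1|^q\le R/2.$$
So the spheres about $y$ avoid $E$ for a set of radii in $(R,2R)$ of measure at least $R/2$. By (7) and Lemma 4.1, $y$ is locking. ∎

### C.2 Proof of Theorem 4.3

Fix $y$ and put $\delta=1-d/(2\theta+1)\in(0,1)$. Let $\varepsilon$ be a small power of $2$. Since $\rho>0$ a.e., Lemma 3.3(2) gives $\sigma_0\le1$ such that $D_\sigma\le\varepsilon$ on $B_{\varepsilon/4}(y)$ for $\sigma\le\sigma_0$.

Consider a trajectory that lies in $B_{\varepsilon/4}(y)$ at level $\sigma_1\le\sigma_0$ and remains in $B_1(y)$ on $[\sigma_2,\sigma_1]$. For dyadic $r\le\varepsilon$, let
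$$I_r=\{\sigma\in[\sigma_2,\sigma_1]:r/2<D_\sigma(x_\sigma)\le r\}.$$
By monotonicity, these sets are intervals that partition $[\sigma_2,\sigma_1]$. We split $I_r$ at $e^{-\tau}$, where $\tau=r^{2\delta-2}$.

**Levels above $e^{-\tau}$.** Lemma 3.3(4) gives $\int_{I_r}|\nabla G_\sigma(x_\sigma)|^2\,d\sigma/\sigma\le r^2$. By Cauchy–Schwarz, this part of the trajectory has length at most $r\sqrt\tau=r^\delta$.

**Levels below $e^{-\tau}$.** Since $D_\sigma(x_\sigma)>r/2$, Lemma 3.3(2) gives
$$p(B_{r/4}(x_\sigma))\le\exp(-r^2e^{2\tau}/32).$$
For small $r$, Markov's inequality shows that $\rho\le\exp(-e^\tau)$ on at least half of this ball. On that half, $\mathcal L(\rho)\ge\tau$.

If this part of the trajectory has diameter $\ell$, it contains at least $\ell/r$ points at mutual distance at least $r$. Their balls are disjoint, so
$$\int_{B_2(y)}\mathcal L(\rho)^\theta\ge c\,\ell\,r^{d-1}\tau^\theta=c\,\ell\,r^{-\delta}.$$
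Thus $\ell\le Cr^\delta$.

Summing over $r$ bounds the diameter of the trajectory on $[\sigma_2,\sigma_1]$ by $C\varepsilon^\delta$. The constant does not depend on $\varepsilon$, $\sigma_1$, $\sigma_2$ or the trajectory. For small $\varepsilon$, the trajectory therefore never leaves $B_1(y)$ and stays within $\varepsilon/4+C\varepsilon^\delta$ of $y$. ∎

## D Proofs in Section 5

### D.1 Proof of Proposition 5.4

Write $H=H_\varepsilon$, $a=a_\varepsilon$, $\tilde p=p_{\tilde f}$, $\Lambda=\sqrt{2\log(1/a)}$ and $B=B_{2L+1}(y)$. The functions $W_\sigma$, $G_\sigma$ and $D_\sigma$ refer to $\tilde p$. All smallness conditions below are uniform over the admissible $\tilde f$.

**Step 1: the soft distance in a needle.** We claim that for small $\varepsilon$,
$$\bigl|D_\sigma(x)-\min\{\operatorname{dep}(x),\Lambda\sigma\}\bigr|\le A\psi(\sigma)\qquad(x\in B,\ \sigma\le1/e),\tag{8}$$
where $A$ depends only on $d,\kappa,y,L$.

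We have $\tilde p\ge\tilde f\gamma$. If $w\in B\setminus H$, then by convexity $B_\sigma(w)$ contains a ball of radius $\sigma/4$ on which $d_H\ge\sigma/2$. Hence $\tilde p(B_\sigma(w))\ge c\sigma^{5d+2}$. Also, $\tilde p(B_\sigma(x))\ge ca\sigma^d$ for every $x\in B$. Apply (3) once at a nearest point of $H^c$ to $x$, and once at $x$ itself. This gives the upper bound in (8).

The integral $\int\tilde f\,d\gamma$ is bounded below uniformly, while $\gamma(H)\to0$. So $\tilde p(H)\le a$ for small $\varepsilon$, and
$$W_\sigma(x)\le e^{-\operatorname{dep}(x)^2/2\sigma^2}+a\le2e^{-\min\{\operatorname{dep}(x),\Lambda\sigma\}^2/2\sigma^2}.$$
This gives the lower bound.

**Step 2: a ball whose seeds lie in $U$.** In this step, $T_\sigma$ refers to $p_f$. Its posterior has density at least $b$ relative to a Gaussian with covariance $\sigma^2(1+\sigma^2)^{-1}I$. By (2), the Jacobian of its denoiser is at least $(b/2)I$ for $\sigma\le1$. Integrating (1) between the levels $\sigma$ and $1$, and using Proposition 2.1(1), we get
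$$|T_\sigma z-T_\sigma z'|\ge\sigma^{1-b/2}|z-z'|\qquad(\sigma\le1).$$

Let $z\in U$ be the seed converging to $y$. Since $f\ge b$, (3) bounds its speed by $C\psi(\sigma)/\sigma$ for small $\sigma$. So $|T_\sigma z-y|\le2C\psi(\sigma)$. As $\psi(\sigma)=o(\sigma^{1-b/2})$, we can fix $\sigma_0\le1/e$ such that $3A\psi(\sigma_0)<1$ and
$$T_{\sigma_0}^{-1}\Bigl(\overline{B_{3A\psi(\sigma_0)}(y)}\Bigr)\subset U.$$
By Proposition 2.1(3), the same inclusion holds for $\tilde p$ if $\varepsilon_0$ is small.

It remains to show that every $\tilde p$-trajectory with limit in $B_{\varepsilon/8}(v)$ satisfies
$$|x_{\sigma_0}-y|\le3A\psi(\sigma_0).\tag{9}$$
We follow such a trajectory as $\sigma$ increases. Put $\sigma_1=\varepsilon/(8\Lambda)$ and $\sigma_2=\varepsilon^6$. Since $\Lambda\ge\exp(1000L^2/\varepsilon^2)$, for small $\varepsilon$ we have
$$\sigma_2<\sigma_0,\qquad A\psi(\sigma_2)\le\varepsilon^5,\qquad\log\frac{\sigma_2}{8\sigma_1}\ge\frac{900L^2}{\varepsilon^2}.\tag{10}$$

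**Step 3: the trajectory stays in the needle up to level $\sigma_2$.** By (8), its speed in $B$ is at most $\Lambda+A\psi(\sigma)/\sigma$. So it moves at most $\varepsilon/8+2\varepsilon^5$ on $(0,\sigma_1]$. Hence
$$\operatorname{dep}(x_{\sigma_1})\ge\varepsilon/4-2\varepsilon^5\ge\varepsilon/8=\Lambda\sigma_1.$$
By (8) and monotonicity,
$$D_\sigma(x_\sigma)\ge\varepsilon/10\qquad\text{for all }\sigma\ge\sigma_1.\tag{11}$$
On $\partial H$ we have $D_\sigma\le\varepsilon^5$ for $\sigma\le\sigma_2$. Therefore $x_\sigma\in H$ on $[\sigma_1,\sigma_2]$.

**Step 4: the trajectory reaches the center.** Let $I=[8\sigma_1,\sigma_2]$. For $\sigma\in I$ we have $\Lambda\sigma\ge\varepsilon$, so
$$|D_\sigma-\operatorname{dep}|\le\varepsilon^5\quad\text{on }H.\tag{12}$$

Suppose $\sigma\in I$ and $x=x_\sigma$ has $\operatorname{dep}(x)\le\varepsilon-\varepsilon^2$. Then $|x-y|\ge\varepsilon^2$. Move $x$ a distance $\varepsilon^3$ toward $y$, and call the result $x'$. Inside $H$, the depth is affine along rays from $y$, so (4) gives
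$$\operatorname{dep}(x')-\operatorname{dep}(x)\ge\varepsilon^4/(2L).$$
Lemma 3.3(3), together with (11) and (12), yields
$$\varepsilon^3|\nabla G_\sigma(x)|+\frac{\varepsilon^6}2\ \ge\ G_\sigma(x')-G_\sigma(x)\ \ge\ D_\sigma(x)\bigl(D_\sigma(x')-D_\sigma(x)\bigr)\ \ge\ \frac\varepsilon{10}\Bigl(\frac{\varepsilon^4}{2L}-2\varepsilon^5\Bigr).$$
Thus $|\nabla G_\sigma(x)|\ge\varepsilon^2/(30L)$ for small $\varepsilon$.

If this held throughout $I$, then Lemma 3.3(4) and (10) would give $G_{\sigma_2}(x_{\sigma_2})\ge\varepsilon^2$. But (12) gives $G_{\sigma_2}(x_{\sigma_2})\le(\varepsilon+\varepsilon^5)^2/2<\varepsilon^2$. So the depth exceeds $\varepsilon-\varepsilon^2$ at some level in $I$.

By monotonicity and (12), $\operatorname{dep}(x_{\sigma_2})\ge\varepsilon-2\varepsilon^2$. Now (4) gives $|x_{\sigma_2}-y|\le4L\varepsilon$.

**Step 5: the trajectory stays near the center.** By (8), its speed in $B$ is at most $(\varepsilon+A\psi(\sigma))/\sigma$. As long as it remains in $B$ on $[\sigma_2,\sigma_0]$, we have for small $\varepsilon$
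$$|x_\sigma-y|\le4L\varepsilon+6\varepsilon\log(1/\varepsilon)+2A\psi(\sigma_0)\le3A\psi(\sigma_0)<1.$$
So it cannot leave $B$ on this interval, and (9) holds. ∎

### D.2 The Cost of One Needle

In this subsection and the next, $sq\le d-1$, $\theta=(d-1)/2$, and $\|\cdot\|$ is the $H^{s,q}$ norm. Note that $s<d$. We use two standard consequences of complex interpolation between $L^q$ and $W^{d,q}$ [Bergh and Löfström, 1976, Chapter 6]:

- $\|g\|\le C\|g\|_{L^q}^{1-s/d}\|g\|_{W^{d,q}}^{s/d}$.
- Multiplication by a $C^d$ function with bounded derivatives of orders $0,\dots,d$ is bounded on $H^{s,q}$.

Call $h$ *tame* if $h\in C_c^d$ and $0\le h<1$. Write $\Psi_1^h$ for the terminal map of $p^h$.

**Lemma D.1.** Let $h$ be tame, $U$ open, $y\in\Psi_1^h(U)$, $v\ne y$ and $\zeta>0$. There is a function $0<w\le1$ such that $\tilde h=1-(1-h)w$ is tame and
$$\|\tilde h-h\|\le\zeta,\qquad\int\mathcal L(w)^\theta\,dx\le C_d|v-y|^d,\qquad\gamma\bigl(U\cap(\Psi_1^{\tilde h})^{-1}(B_\zeta(v))\bigr)>0.$$
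The constant $C_d$ depends only on $d$.

**Proof.** We use the coordinates $(\xi,x^\perp)$ of Section 5.2.

*Cutoffs.* Let $Q=\{|\xi|+|x^\perp|<1\}$. Let $\phi$ be the probability density proportional to $(1-|x|^2)_+^{d+1}$, and put $\chi_*=1_{Q+B_1(0)}*\phi$. Then $\chi_*\in C^d$ takes values in $[0,1]$, equals $1$ on $Q$, and vanishes outside $B_3(0)$.

Suppose $t=\min\{1,d_Q(x)\}>0$. By convexity, $Q+B_1(0)$ misses a cap of $B_1(x)$ of height $t$. This cap contains a ball of radius $t/4$ on which $\phi(x-\cdot)\ge ct^{d+1}$. Hence $1-\chi_*\ge c\min(1,d_Q)^{2d+1}$.

Define
$$\chi_\varepsilon(x)=\chi_*\Bigl(\frac\xi{2L},\frac{x^\perp\cos\vartheta}{\varepsilon}\Bigr).$$
Then $\chi_\varepsilon=1$ on $H_\varepsilon$, and
$$|\operatorname{supp}\chi_\varepsilon|\le C_dL\varepsilon^{d-1},\qquad1-\chi_\varepsilon\ge c_L\min(1,d_{H_\varepsilon})^{2d+1},\tag{13}$$
where $c_L\in(0,1]$ does not depend on $\varepsilon$.

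Scaling and interpolation give $\|\chi_\varepsilon\|\le M\varepsilon^{(d-1)/q-s}\le M$, with $M$ independent of $\varepsilon$. Also $\chi_\varepsilon\to0$ in $L^q$. By reflexivity, $\chi_\varepsilon\to0$ weakly in $H^{s,q}$. By Mazur's lemma, there are finite convex combinations $\bar\chi$ of the $\chi_\varepsilon$ for which both $\|\bar\chi\|$ and $|\operatorname{supp}\bar\chi|$ are arbitrarily small. Each such $\bar\chi$ equals $1$ on $H_\varepsilon$ for all sufficiently small $\varepsilon$.

*The perturbation.* For such $\bar\chi$ and $\varepsilon$, and for $\eta\in(0,1)$, put
$$\chi=(1-\eta)\bar\chi+\eta\chi_\varepsilon,\qquad w=1-(1-\sqrt{a_\varepsilon})\chi.$$
Then $w=\sqrt{a_\varepsilon}$ on $H_\varepsilon$, and $w\ge\max\{\sqrt{a_\varepsilon},\eta(1-\chi_\varepsilon)\}$ everywhere. In particular, $\tilde h$ is tame.

Let $f=(1-h)^2$ and $b=\min f>0$. By (13), the function $\tilde f=fw^2=(1-\tilde h)^2$ has a $(\kappa,\varepsilon)$-needle with $\kappa=b\eta^2c_L^2$. This $\kappa$ depends on neither $\bar\chi$ nor $\varepsilon$. Moreover,
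$$\|\tilde h-h\|\le C_h(\|\bar\chi\|+\eta M),\qquad\|\tilde f-f\|_{L^1(\gamma)}\le|\operatorname{supp}\bar\chi|+|\operatorname{supp}\chi_\varepsilon|.$$

*Choice of parameters.* We make three choices, in this order.

1. Choose $\eta$ with $C_hM\eta\le\zeta/2$. This fixes $\kappa$, and hence $\varepsilon_0$ in Proposition 5.4.
2. Choose $\bar\chi$ with $C_h\|\bar\chi\|\le\zeta/2$, $|\operatorname{supp}\bar\chi|<\varepsilon_0/2$ and $\mathcal L(\eta)^\theta|\operatorname{supp}\bar\chi|\le L^d$.
3. Choose $\varepsilon<\min\{\varepsilon_0,\zeta\}$ with $\bar\chi=1$ on $H_\varepsilon$ and $|\operatorname{supp}\chi_\varepsilon|<\varepsilon_0/2$.

The first conclusion now holds. The basin of $B_{\varepsilon/8}(v)$ has positive measure because $\tilde f>0$, and it lies in $U$ by Proposition 5.4. This is the third conclusion.

On $\operatorname{supp}\chi_\varepsilon$ we have $\mathcal L(w)\le\mathcal L(\sqrt{a_\varepsilon})\le2000L^2/\varepsilon^2$. Elsewhere $w\ge\eta$, and $w=1$ outside both supports. Since $2\theta=d-1$, (13) gives
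$$\int\mathcal L(w)^\theta\le C_dL\varepsilon^{d-1}(2000L^2/\varepsilon^2)^\theta+L^d\le C_d'L^d.$$
This is the second conclusion. ∎

### D.3 Proof of Theorem 5.1

Let $\mathcal H^*$ be the set of $h\in\mathcal H$ with $\mathcal L(1-h)\in L^\theta$, with the metric
$$\|h-h'\|+\Bigl(\int|\mathcal L(1-h)-\mathcal L(1-h')|^\theta\Bigr)^{1/\max\{1,\theta\}}.$$
This space is complete: for a Cauchy sequence, an a.e. convergent subsequence matches the limits of the two components.

Tame functions are dense in both $\mathcal H$ and $\mathcal H^*$. Indeed, multiply $h$ by a constant slightly below $1$, then by a wide smooth cutoff, and then mollify. Each operation converges in $H^{s,q}$. For the second part of the metric, the first two operations converge by dominated convergence. In the last, the functions have a common compact support and stay bounded away from $1$, so bounded convergence applies.

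For nonempty open $U$ and $V$, let
$$\mathcal O_{U,V}=\bigl\{h:\gamma\bigl(U\cap(\Psi_1^h)^{-1}(V)\bigr)>0\bigr\}.$$

**Openness.** If $h_n\to h$ in $\mathcal H$, then $(1-h_n)^2\to(1-h)^2$ in $L^1(\gamma)$. So $\Psi_1^{h_n}\to\Psi_1^h$ in probability. Since $V$ is open, Fatou's lemma along a.e. convergent subsequences shows that the displayed measure is lower semicontinuous in $h$. Hence $\mathcal O_{U,V}$ is open in both spaces.

**Density.** Let $h_0$ be tame. Choose $y_0\in\Psi_1^{h_0}(U)$ and $v\in V\setminus\{y_0\}$, and put $\ell=|v-y_0|$. For a large $n$, let $v_i=y_0+i(v-y_0)/n$. Choose $\zeta<\min\{n^{-2},\ell/n\}$ with $B_\zeta(v)\subset V$.

For $i=1,\dots,n$, apply Lemma D.1 to $h_{i-1}$, $y_{i-1}$ and $v_i$. It produces $w_i$, a tame $h_i$, and a point
$$y_i\in\Psi_1^{h_i}(U)\cap B_\zeta(v_i).$$
At each step $0<|v_i-y_{i-1}|\le2\ell/n$. The last step gives $h_n\in\mathcal O_{U,V}$, and $\|h_n-h_0\|\le1/n$.

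Since $1-h_n=(1-h_0)\prod_iw_i$,
$$0\le\mathcal L(1-h_n)-\mathcal L(1-h_0)\le\sum_i\mathcal L(w_i).$$
Furthermore,
$$\int\Bigl(\sum_i\mathcal L(w_i)\Bigr)^\theta\le n^\theta\sum_i\int\mathcal L(w_i)^\theta\le C_dn^{\theta+1}(2\ell/n)^d=O(n^{-(d-1)/2}).$$
So $\mathcal O_{U,V}$ comes arbitrarily close to $h_0$ in both metrics, and it is dense in both spaces.

**Conclusion.** Intersect the sets $\mathcal O_{U,V}$ over all pairs from a countable base. The intersection consists exactly of the $h$ for which $p^h$ has intermingled basins. Baire's theorem in $\mathcal H$ proves item 1.

Baire's theorem in $\mathcal H^*$ gives such functions densely in $\mathcal H^*$, hence densely in $\mathcal H$. They satisfy $\mathcal L(\rho_h)\le2\mathcal L(1-h)+\mathcal L(\gamma)$, which proves item 2. ∎

**Proof of Corollary 5.2.** Finite Fisher information means $\sqrt\rho\in H^{1,2}$. So item 1 is Theorem 4.2 with $\beta=1/2$, $s=1$ and $q=2$.

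For $d\ge3$, Theorem 5.1 gives laws $p^h$ with intermingled basins and $h\to0$ in $H^{1,2}$. Their relative Fisher information is
$$\frac{4\int|\nabla h|^2d\gamma}{\int(1-h)^2d\gamma}\longrightarrow0,$$
which proves item 2.

Densities proportional to $g^2\gamma$, with $g$ smooth and $0<g\le1$, are $L^1$-dense among all densities. Multiplying $1-g$ by wide cutoffs gives tame $h$ with $(1-h)^2\to g^2$ in $L^1(\gamma)$. Item 3 now follows from Theorem 5.1. ∎

### D.4 Proof of Theorem 5.5

Let $K$ be the support of $\Theta$, so that $\Omega=[0,1]K$. For $t\omega\in\Omega$ with $\omega\in K$, and for $r\le1$,
$$p(B_r(t\omega))\ge\mathbb P(|R-t|<r/2)\,\mathbb P(|\Theta-\omega|<r/2)\ge cr^k.$$
By (3), $D_\sigma\le d_\Omega+A\psi(\sigma)$ everywhere for $\sigma\le1/e$.

**Every trajectory converges.** For $\omega\in K$, let $g(t)=e^{-|x-t\omega|^2/2\sigma^2}$. Integration by parts gives
$$\int_0^1\langle t\omega,t\omega-x\rangle\,g\,dt=-\sigma^2\int_0^1tg'\,dt\le\sigma^2\int_0^1g\,dt.$$
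Hence $\mathbb E_x\langle X,X-x\rangle\le\sigma^2$. At $x=x_\sigma$, it follows that
$$\frac\sigma2\frac d{d\sigma}\bigl(|x_\sigma|^2+\sigma^2\bigr)=\mathbb E_x|x-X|^2-\mathbb E_x\langle X,X-x\rangle+\sigma^2\ge d_\Omega(x_\sigma)^2.\tag{14}$$
So $|x_\sigma|^2+\sigma^2$ decreases to a limit $\ell^2$ as $\sigma\downarrow0$, and $\int_0^1d_\Omega(x_\sigma)^2\,d\sigma/\sigma<\infty$.

Thus $D_\sigma(x_\sigma)\to0$ along a subsequence, and by monotonicity along the whole trajectory. The accumulation set of the trajectory is therefore a connected subset of $\ell K$. It is a single point, because $K$ is totally disconnected.

**The basin of $B_\eta(0)$ is open.** By (14), $|\Psi_1|^2=\inf_\sigma(|T_\sigma|^2+\sigma^2)$, which is upper semicontinuous.

**The basin is dense.** Suppose it misses a ball $U$, and let $z,z'\in U$. By (14), the arcs $T_\sigma([z,z'])$ are uniformly bounded for $\sigma\le1$ and lie in $\{|x|^2\ge\eta^2-\sigma^2\}$. By Dini's theorem, $D_\sigma\circ T_\sigma\to0$ uniformly on $[z,z']$.

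A subsequence of the arcs therefore converges in the Hausdorff metric to a connected subset of $\Omega\cap\{|x|\ge\eta\}$. This set contains $\Psi_1(z)$ and $\Psi_1(z')$. Its radial projection is a connected subset of $K$, hence a point. So $\Psi_1(U)$ lies in a single ray. Every ray is $p$-null, which contradicts $\gamma(U)>0$.

**Consequences.** A locking point $y\ne0$ would give an open set of seeds whose limits stay away from $0$, contradicting density. If a map equal to $\Psi_1$ a.e. is continuous at $z$, then it vanishes at $z$, because every neighborhood of $z$ meets each basin $\Psi_1^{-1}(B_\eta(0))$ in positive measure. Since $p(\{0\})=0$, such seeds form a null set. ∎
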